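\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}

\title{Nearly matching Wasserstein bounds for proximal Langevin Monte Carlo on a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

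\begin{abstract}
We study how far the Wasserstein guarantees of Brosse, Durmus, Moulines and Pereyra for the Moreau--Yosida unadjusted Langevin algorithm (MYULA) can be improved. Let the target be uniform on a convex body of $\R^d$ lying between concentric balls of radii $r$ and $R$. We prove that $\tilde O(d^2R^4r^{-2}\varepsilon^{-2})$ iterations give accuracy $\varepsilon\le R/2$ in $W_2$. For large $d$ and $R\ge 320r$, we construct a body on which this many iterations are needed, up to logarithms, to reach and keep an accuracy $\varepsilon\le cR/\log d$ in $W_1$. This holds for every deterministic starting point, every regularisation parameter and every constant step size not exceeding the inverse smoothness constant. The upper bound extends to smooth convex potentials. In the strongly convex case it replaces $d^5\varepsilon^{-6}$ by $d^2\varepsilon^{-2}$, and truncated Gaussians give the same lower bound under analogous restrictions. Finally, for small regularisation parameters, the known $W_1$ bound on the regularisation error extends to every finite order, and is attained up to a constant when $d$ is large and $R\ge4r$.
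\end{abstract}

\section{Introduction}

Posterior distributions with constrained parameters are often log-concave and supported by a convex body $\K\subset\R^d$. The algorithm MYULA \cite{DMP} handles the constraint by replacing it with a quadratic penalty of stiffness $1/\lambda$, and then takes Langevin steps of size $\gamma$. Brosse, Durmus, Moulines and Pereyra \cite{BDMP} proved that $\tilde O(d^5\varepsilon^{-6})$ steps give accuracy $\varepsilon$ in total variation and, for strongly convex potentials, in the Wasserstein distance $W_1$.

Their bound on the $W_1$ error due to the penalty has order $\sqrt\lambda\,dR/r$, where $r$ and $R$ are inner and outer radii of $\K$. It charges a displacement $R$ to all the mass that leaves $\K$, and on the cube it is too large by a factor $d$. One might therefore expect Wasserstein accuracy to be much cheaper than total variation accuracy. We show that the factor $d$ is necessary in the worst case, already for the mean of one coordinate. We then prove upper and lower bounds of order $d^2\varepsilon^{-2}$, up to logarithms, on the number of iterations. The lower bound concerns large $d$, small $\varepsilon$ and constant step sizes in a range containing the one analysed in \cite[Propositions 6 and 7]{BDMP}.

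Section~\ref{sec:myula} fixes the setting, states the main result and discusses earlier work. Section~\ref{sec:static} deals with the regularisation error and Section~\ref{sec:dynamic} with the Markov chain. The proofs are gathered in Section~\ref{sec:proofs}.

\section{The algorithm MYULA}\label{sec:myula}

\subsection{Presentation of the setting}

Let $\K$ be a convex body, $P$ the Euclidean projection onto $\K$, and $\pi$ the probability measure with density proportional to $\e^{-f}\one_\K$.

\begin{assumption}\label{H1}
$f:\R^d\to\R$ has an $L_f$-Lipschitz gradient, and $f-m|\cdot|^2/2$ is convex for some $m\in[0,L_f]$.
\end{assumption}

\begin{assumption}\label{H2}
$\B(0,r)\subset\K\subset\B(0,R)$ for some $0<r\le R$.
\end{assumption}

The value $m=0$ is allowed. Our bounds involve
\[
\Delta_0=f(0)-\min_\K f,\qquad D=d+\Delta_0,\qquad \sigma=\min(R,m^{-1/2}),\qquad \Lambda=\frac Dr+L_f\sigma\sqrt D .
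\]
Under assumption H3(ii) of \cite{BDMP}, a change of origin which at most doubles $R$ makes $\Delta_0$ no larger than their constant $\Delta_2$. For the uniform distribution, $\sigma=R$ and $\Lambda=d/r$.

For $\lambda>0$, set $U^\lambda(x)=f(x)+|x-Px|^2/(2\lambda)$ and let $\pi^\lambda$ be the probability measure with density proportional to $\e^{-U^\lambda}$. MYULA is the chain
\begin{equation}\label{eq:myula}
X_{k+1}=X_k-\gamma\nabla f(X_k)-\frac\gamma\lambda(X_k-PX_k)+\sqrt{2\gamma}\,Z_{k+1},
\end{equation}
with independent standard Gaussian vectors $Z_k$. Its kernel is denoted by $Q$. We call $(\lambda,\gamma)$ \emph{admissible} if $0<\gamma\le(L_f+\lambda^{-1})^{-1}$.

Throughout, $W_p$ is the Euclidean Wasserstein distance of order $p$. The letters $c,C,d_0$ denote positive universal constants, which may change from line to line, and $\tilde O$ hides logarithmic factors.

\subsection{Context and contributions}

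\begin{theorem}\label{thm:main}
\begin{enumerate}[label=\alph*)]
\item Assume H\ref{H1} and H\ref{H2}, and let $0<\varepsilon\le\sigma/2$. There is an admissible pair with $\lambda=2\gamma$ such that $W_2(Q^n(0,\cdot),\pi)\le\varepsilon$ for all
\[
n\ge C\,\frac{\sigma^4\Lambda^2}{\varepsilon^2}\,\log^3\Big(\frac{\sigma^2\Lambda}{\varepsilon}\Big).
\]
\item Let $d\ge d_0$, $m\ge0$ and $r,R>0$ satisfy $\sigma\ge320r$. There exist $\K$ and $f=m|\cdot-x_0|^2/2$ satisfying H\ref{H1} and H\ref{H2}, with $L_f=m$, $\Delta_0\le1$ and $\Lambda\le4d/r$, which have the following property. Let $0<\varepsilon\le c\sigma/\log d$, let $x\in\R^d$ and let $(\lambda,\gamma)$ be admissible. If $W_1(Q^k(x,\cdot),\pi)\le\varepsilon$ for all $k\ge n$, then
\[
n\ge c\,\frac{\sigma^4d^2}{r^2\varepsilon^2}\cdot\frac1{\log^2(d)\,\log(\sigma/\varepsilon)} .
\]
\end{enumerate}
\end{theorem}

Thus, in the range of part b) and among targets with $\Lambda\le4d/r$, the worst-case complexity of optimally tuned MYULA is $d^2\sigma^4r^{-2}\varepsilon^{-2}$ up to logarithms, in both $W_1$ and $W_2$. This class contains all uniform distributions. In part b), the tuning and the starting point may depend on the body. The ratio $\lambda=2\gamma$ of part a) is the one used in the volume and truncated Gaussian experiments of \cite{BDMP}.

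Better estimates for the unadjusted Langevin algorithm \cite{DMM,PW} can be inserted in the argument of \cite{BDMP}, but they pay for the global smoothness constant $1/\lambda$. For instance, \cite{DMM} leads to $\tilde O(d^3\varepsilon^{-4})$ iterations in $W_1$ when $m>0$. Other integrators for penalised potentials, and estimates of $W_p(\pi,\pi^\lambda)$ for $p>1$, are studied in \cite{GHZ,YY}. Xin and Zhang \cite{XZa,XZb} avoid much of the cost of global smoothness for MYULA. They assume that the nonsmooth term is Lipschitz, which excludes constraints. For projected Langevin Monte Carlo on a general convex body, the pathwise comparisons of \cite{BEL,Leh} give a Wasserstein error of order $\gamma^{1/4}$ up to logarithms, whereas Theorem~\ref{thm:main} requires the order $\gamma^{1/2}$ with a constant linear in $d$. We know of no earlier Wasserstein lower bound for MYULA that is quadratic in the dimension.

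Mixing towards the chain's own invariant law is well understood \cite{AT}, and our work concerns the bias of that law. The upper bound uses a boundary layer computed on a half-line, an idea familiar from corrected diffusion approximations \cite{Sie}. It is combined with the dissipation of $W_2$ along Fokker--Planck equations \cite{BGG} and with an entropy estimate in the spirit of \cite{DMM}. The new point is a treatment of curvature that is uniform over convex bodies.

Part b) is a statement about MYULA and not about all samplers. From a warm start, proximal samplers for the uniform distribution have quadratic dependence on $d$ and polylogarithmic dependence on the accuracy \cite{KVZ,DL}. We do not treat variable or non-admissible step sizes. Nor do we claim that the logarithms, or the dependence on $\Delta_0$ and $L_f$, are optimal.

\section{Distance between $\pi$ and $\pi^\lambda$}\label{sec:static}

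The first result extends the order of magnitude in \cite[Proposition 5]{BDMP} to all $p$, and replaces $R$ by $\sigma$.

\begin{proposition}\label{prop:static-up}
Assume H\ref{H1} and H\ref{H2}. For $p\in[1,\infty)$ and $\sqrt\lambda\le r/(2D)$,
\[
W_p(\pi,\pi^\lambda)\le Cp^2\sqrt\lambda\,D\sigma/r .
\]
\end{proposition}

\begin{proof}
See Section~\ref{pf:static-up}.
\end{proof}

For the uniform distribution on $[-r,r]^d$, the case $d=1$ and tensorisation give $W_2(\pi,\pi^\lambda)\le C\sqrt{\lambda d}=C\sqrt\lambda R/r$. Nevertheless, the additional factor $d$ cannot be removed.

\begin{proposition}\label{prop:static-low}
Let $d\ge d_0$, $\sigma\ge4r$, $f=m|\cdot|^2/2$ and
\[
\K=\Big\{(x_1,x_2,y)\in\R^2\times\R^{d-2}:\ |x_1|\le\frac\sigma2,\quad |y|+\max\Big(|x_2|,\frac{2r}d\Big(1+\frac{2x_1}\sigma\Big)\Big)\le2r\Big\}.
\]
Then H\ref{H1} and H\ref{H2} hold with $\Delta_0=0$, and for all $\sqrt\lambda\le cr/d$,
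\[
W_1(\pi,\pi^\lambda)\ge\int x_1\,\dd\pi-\int x_1\,\dd\pi^\lambda\ge c\sqrt\lambda\,d\sigma/r .
\]
\end{proposition}

\begin{proof}
See Section~\ref{pf:static-low}.
\end{proof}

By comparison, the convolution of $\pi$ with $\mathcal N(0,\lambda I)$ has a convex potential with a $\lambda^{-1}$-Lipschitz gradient, and is always within $\sqrt{\lambda d}$ of $\pi$ in $W_2$. On this example the Moreau--Yosida regularisation is worse by a factor at least $c\sqrt d\,\sigma/r$.

\section{Convergence analysis of MYULA}\label{sec:dynamic}

\subsection{Upper bound for every convex body}

\begin{proposition}\label{prop:up}
Assume H\ref{H1} and H\ref{H2}. Let $\lambda=2\gamma$ and $\Lambda\sqrt\gamma\le c$. Then $(\lambda,\gamma)$ is admissible and, for all $x\in\R^d$ and $n\ge0$,
\[
W_2(Q^n(x,\cdot),\pi)\le C\big(|x|+\sigma\sqrt D\big)\e^{-cn\gamma/\sigma^2}+C\sigma\Lambda\sqrt\gamma\,\log(\sigma^2/\gamma).
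\]
\end{proposition}

\begin{proof}
See Section~\ref{pf:up}.
\end{proof}

The layer of thickness $\sqrt\gamma$ around $\partial\K$ has mass $O(\Lambda\sqrt\gamma)$. Treating this whole layer as a source of error only bounds the \emph{square} of the bias by $\sigma^2\Lambda\sqrt\gamma$. We compare the chain with a measure that would be exactly invariant if the boundary were flat. The remaining defect has mass $O(\Lambda^2\gamma)$, by log-concavity of the weighted parallel volume.

\subsection{Lower bound for every admissible tuning}

Proposition~\ref{prop:static-low} does not give a lower bound for the chain, because the discretisation error might cancel the regularisation error. We use a second body, whose invariance under a linear flow excludes this. Let $\alpha=1/\log d$, $\beta=8r/\sigma\le1/40$ and
\[
\K_1=\left\{(x_1,x_2,x_3,y)\in\R^3\times\R^{d-3}:\ \begin{array}{l}0\le x_1\le1,\quad x_3\ge0,\quad x_3+|y|\le1,\\[2pt] |x_2|\le\beta\,x_1^\alpha(x_3+1/d)^{1-\alpha}\end{array}\right\}.
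\]
This set is convex. With $z=(\frac12,0,\frac12,0)$, it satisfies $\B(z,\beta/4)\subset\K_1\subset\B(z,2)$. Define
\begin{equation}\label{eq:example}
\K=(\sigma/2)(\K_1-z),\qquad f(x)=m|x+\sigma z/2|^2/2 .
\end{equation}
Then H\ref{H1} and H\ref{H2} hold with $L_f=m$, $\Delta_0\le1$ and $\Lambda\le4d/r$.

\begin{proposition}\label{prop:low}
Let $d\ge d_0$ and $\sigma\ge320r$, and consider the target \eqref{eq:example}. For every admissible $(\lambda,\gamma)$, the laws $Q^k(x,\cdot)$ converge to a unique invariant law $\mu$, and
\[
W_1(\mu,\pi)\ge\frac{c\,\sigma}{\log d}\cdot\frac{\eta}{\sqrt{\log(2/\eta)}},\qquad\text{where }\eta=\min\Big(1,\frac{d\sqrt\gamma}{4r}\Big).
\]
\end{proposition}

\begin{proof}
See Section~\ref{pf:low}.
\end{proof}

The many coordinates of $y$ confine the mass of $\K_1$ to $x_3=O(1/d)$. There the body is about $d$ times thinner than its inscribed ball. Soft walls enlarge this width by an additive amount, which changes the law of $x_1$.

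\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a), apply Proposition~\ref{prop:up} with $\sqrt\gamma=c\varepsilon/\{\sigma\Lambda\log(\sigma^2\Lambda/\varepsilon)\}$ and $c$ small, using $\sqrt D\le\sigma\Lambda$ from \eqref{eq:basic} below.

For b), lower semicontinuity gives $W_1(\mu,\pi)\le\varepsilon$. Since $\varepsilon\le c\sigma/\log d$, Proposition~\ref{prop:low} forces $\eta<1$ and then
\[
d\sqrt\gamma/r\le C(\varepsilon/\sigma)\log(d)\sqrt{\log(\sigma/\varepsilon)} .
\]
By admissibility, $I-\gamma\nabla U^\lambda$ is nonexpansive, so $X_n$ is a $\sqrt{2\gamma n}$-Lipschitz function of $(Z_1,\dots,Z_n)$. By the Gaussian Poincar\'e inequality, its first coordinate has variance at most $2\gamma n$. Under $\pi$, the first coordinate has density at most $C/\sigma$. Hence $\varepsilon\ge c\sigma-\sqrt{2\gamma n}$, which gives $n\ge c\sigma^2/\gamma$.
\end{proof}

\begin{table}[ht]
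\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $d\to\infty$ & $\varepsilon\to0$ & $R\to\infty$ & $r\to0$ & $\Delta_2\to\infty$\\
\hline
\cite[Tables 3 and 4]{BDMP}, upper, $W_1$ & $d^5$ & $\varepsilon^{-6}$ & $R^4$ & $r^{-4}$ & $\Delta_2^4$\\
\hline
Theorem~\ref{thm:main} a), upper, $W_2$ & $d^2$ & $\varepsilon^{-2}$ & $1$ & $r^{-2}$ & $\Delta_2^2$\\
\hline
Theorem~\ref{thm:main} b), lower, $W_1$ & $d^2$ & $\varepsilon^{-2}$ & $1$ & $r^{-2}$ & no claim\\
\hline
\end{tabular}
\caption{Number of iterations up to logarithms, for fixed $m>0$ and $L_f$. The last row requires $d\ge d_0$, $\sigma\ge320r$ and $\varepsilon\le c\sigma/\log d$.}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:static-up}}\label{pf:static-up}

Here and in Section~\ref{pf:up}, we add a constant to $f$ so that $\omega=\e^{-f}\dd x$ satisfies $\omega(\K)=1$. Let $\rho$ be the signed distance to $\partial\K$, positive outside $\K$. It is convex, and $|\nabla\rho|=1$ almost everywhere. Since $\K+\B(0,s)\subset(1+s/r)\K$, convexity gives $f(x)-f(0)\ge-\Delta_0(1+\rho_+(x)/r)$. Therefore
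\begin{equation}\label{eq:radial}
\ps x{\nabla\rho}\ge r+\rho,\qquad \ps x{\nabla f}\ge m|x|^2/2-\Delta_0(1+\rho_+/r).
\end{equation}
We also have
\begin{equation}\label{eq:basic}
L_fD\le\Lambda^2,\qquad\sqrt D\le\sigma\Lambda,\qquad|\nabla f(x)|\le\Lambda\Big(3+\frac{|x|}{\sigma\sqrt D}\Big).
\end{equation}
The first two inequalities follow by separating the cases $\sigma=R$ and $\sigma=m^{-1/2}$. For the third, smoothness gives $|\nabla f(0)|\le\Delta_0/t+L_ft/2$ for $0<t\le r$, and we take $t=\min(r,\sqrt{D/L_f})$.

By Pr\'ekopa's theorem, $V(s)=\omega(\rho\le s)$ is log-concave on $\R$. For $x\in\K$ and $t\ge0$ we have $f((1+t)x)\ge f(x)-t\Delta_0$. The dilation argument of \cite[Proposition 4]{BDMP} then gives
\begin{equation}\label{eq:V}
1\le V(s)\le(1+s/r)^d\e^{\Delta_0s/r}\le\e^{Ds/r},\qquad s\ge0 .
\end{equation}
Let $\delta_*=r/(2D)$. For $0<\delta\le\delta_*$, let $\mu_\delta$ be the normalisation of $\omega_\delta=\e^{-\rho_+/\delta}\omega$.

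\begin{lemma}\label{lem:trace}
The mass of $\omega_\delta$ lies in $[1,2]$, and $(\int|x|^p\dd\mu_\delta)^{1/p}\le Cp\sigma\sqrt D$ for $p\ge1$. Moreover, for Lipschitz $\varphi$,
\begin{align}
\int|\varphi-\mu_\delta(\varphi)|\,\dd\mu_\delta&\le C\sigma\int|\nabla\varphi|\,\dd\mu_\delta,\label{eq:cheeger}\\
\int|\varphi|\,\e^{-|\rho|/\delta}\dd\omega&\le\frac{C\delta}r\int\big(D|\varphi|+|x||\nabla\varphi|\big)\dd\mu_\delta.\label{eq:trace}
\end{align}
\end{lemma}

\begin{proof}
Fubini's theorem and \eqref{eq:V} give the bound on the mass, and also $\mu_\delta(\rho>s)\le2\e^{-Ds/r}$ for $s\ge0$. Thus $\int|x|^2\dd\mu_\delta\le CR^2$. Integration by parts gives $d=\int\ps x{\nabla f+\nabla\rho_+/\delta}\dd\mu_\delta$, so $m\int|x|^2\dd\mu_\delta\le CD$ by \eqref{eq:radial}. Higher moments follow from Borell's lemma.

A log-concave probability measure satisfies the $L^1$ Poincar\'e inequality with a constant at most $C$ times the square root of its second moment \cite{Bob}. If it is $m$-strongly log-concave, the constant is at most $Cm^{-1/2}$ \cite{BL}. This proves \eqref{eq:cheeger}.

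For \eqref{eq:trace}, assume $\varphi\ge0$ and set $\chi(s)=\int_s^\infty\e^{-|u|/\delta}\dd u$. Integrating the divergence of $x\varphi\chi(\rho)\e^{-f}$ and using \eqref{eq:radial}, we get
\[
\int(r+\rho)\varphi\,\e^{-|\rho|/\delta}\dd\omega\le\int\chi(\rho)\big\{(D+\Delta_0\rho_+/r)\varphi+|x||\nabla\varphi|\big\}\dd\omega .
\]
Outside $\K$ we have $\chi(\rho)=\delta\e^{-\rho/\delta}$. Since $\delta\Delta_0\le r$, the term in $\rho_+$ on the right is absorbed by the one on the left. Inside $\K$, use $\chi\le2\delta$ and $|\rho|\e^{-|\rho|/\delta}\le\delta$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $\delta\le\delta_*$ and let $H\ge0$ satisfy $|H(s)-\one_{s\le0}|\le A\e^{-|s|/\delta}$. Assume that $H(\rho)\omega$ has mass at least $1/2$, and let $\nu$ be its normalisation. Then $W_p(\nu,\pi)\le Cp^2(1+A)\delta D\sigma/r$ for all $p\ge1$.
\end{lemma}

\begin{proof}
We may take $p\ge2$. Let $q$ be the conjugate exponent. If $\varphi$ is Lipschitz and $\mu_\delta(\varphi)=0$, then Lemma~\ref{lem:trace} and H\"older's inequality give
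\[
|\nu(\varphi)|\le2\Big|\int\varphi\,\{H(\rho)-\e^{-\rho_+/\delta}\}\dd\omega\Big|\le B\|\nabla\varphi\|_{L^q(\mu_\delta)},\qquad B=Cp(1+A)\delta D\sigma/r .
\]
This implies $W_p(\nu,\mu_\delta)\le pB$ \cite{Pey,Led}. We recall the argument. Let $\varphi_t$ be the Hopf--Lax solution of $\partial_t\varphi_t=-|\nabla\varphi_t|^q/q$ with a bounded Lipschitz initial value, and put $u_t=\|\nabla\varphi_t\|_{L^q(\mu_\delta)}$. The derivative of $(1-t)^p\mu_\delta(\varphi_t)+\{1-(1-t)^p\}\nu(\varphi_t)$ is at most
\[
pB(1-t)^{p-1}u_t-(1-t)^pu_t^q/q\le(pB)^p/p .
\]
Integrate over $[0,1]$ and apply Kantorovich duality. The same bound holds for $\pi$, which corresponds to $H=\one_{s\le0}$, and the triangle inequality concludes.
\end{proof}

Proposition~\ref{prop:static-up} is the case $H(s)=\e^{-s_+^2/(2\lambda)}$, $\delta=\sqrt\lambda$, $A=\sqrt\e$.

\subsection{Proof of Proposition~\ref{prop:static-low}}\label{pf:static-low}

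For $d\ge4$ we have $\B(0,r)\subset\K\subset\B(0,\sigma)$, so $0\le f\le1/2$ on $\K$. Put $u=1+2x_1/\sigma\in[0,2]$ and $t=d|x_2|/(2r)$. The section of $\K$ at $(x_1,x_2)$ is a ball of radius $2r(1-\max(t,u)/d)$. On the lateral boundary, the slope factor in the area element is $\sqrt2$ for $t>u$ and $1+O(d^{-2})$ for $t<u$.

Consider the measure $\e^{-f}\dd x$ on $\K$ and the measure $(2r/d)\e^{-f}\dd\mathcal H^{d-1}$ on the lateral boundary. Integrating out $t$ and $y$ shows that their images under $u$ have densities equal, up to a common constant, to
\[
\e^{-mx_1^2/2-u}\,\{u+1+o(1)\}\qquad\text{and}\qquad\e^{-mx_1^2/2-u}\,\{u+\sqrt2+o(1)\}.
\]
Here $o(1)$ refers to $d\to\infty$, uniformly in $u$ and in the other parameters. The ratio $(u+\sqrt2)/(u+1)$ has derivative at most $-c$ on $[0,2]$, and the variance of $u$ under $\pi$ is at least $c$. The covariance of $u$ with this ratio is thus at most $-c$. The two end faces have area at most $C\Vol(\K)/\sigma$. With $\psi=(x_1-\pi(x_1))\e^{-f}$, we obtain for $d\ge d_0$
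\begin{equation}\label{eq:surface}
\int_\K\psi\,\dd x=0,\qquad\int_{\partial\K}\psi\,\dd\mathcal H^{d-1}\le-c\,(d\sigma/r)\Vol(\K).
\end{equation}

Let $\vartheta=\e^{-\rho_+^2/(2\lambda)}\dd x$. By the local Steiner formula \cite[Section 4.2]{Sch}, the image of $\vartheta$ under $P$ is $\sum_{i=0}^d(2\pi\lambda)^{i/2}\Phi_{d-i}$. Here $\Phi_j$ is a nonnegative measure whose mass is the intrinsic volume $V_j(\K)$, $\Phi_d$ is Lebesgue measure on $\K$, and $\Phi_{d-1}$ is half the surface measure. As in the proof of \cite[Proposition 4]{BDMP}, $V_{d-i}(\K)\le(d/2r)^i\Vol(\K)$. For $\sqrt\lambda\le cr/d$, it follows that $\vartheta(\R^d)\le2\Vol(\K)$, and that the terms $i\ge2$ have total mass at most $C\lambda d^2r^{-2}\Vol(\K)$.

The function $\psi$ is $C$-Lipschitz on $\R^d$ and bounded by $\sigma$ on $\K$. Integration by parts and \eqref{eq:radial} give $\int\rho_+\dd\vartheta\le(\lambda d/r)\vartheta(\R^d)$, which controls the cost of replacing $\psi$ by $\psi\circ P$. By \eqref{eq:surface},
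\[
\int\psi\,\dd\vartheta\le\sigma\Vol(\K)\big(-c\sqrt\lambda\,d/r+C\lambda d^2/r^2\big).
\]
It remains to divide by $\int\e^{-f}\dd\vartheta\le2\Vol(\K)$.

\subsection{Proof of Proposition~\ref{prop:up}}\label{pf:up}

We may assume that $\partial\K$ is of class $C^2$. Indeed, approximate $\K$ from outside by smooth convex bodies. The parameters, the targets and the projections converge. For fixed $x$ and $n$, the claimed inequality passes to the limit by lower semicontinuity of $W_2$. Set
\[
\delta=\sqrt\gamma,\qquad\eta=\Lambda\delta\le c,\qquad\LL=\log(\sigma^2/\gamma),\qquad Tx=(x+Px)/2 .
\]
By \eqref{eq:basic}, for $c$ small, we have $4\delta\le\delta_*$, $\gamma L_f\le1/2$ and $\gamma\le\eta^2\sigma^2/D$. In particular the pair is admissible and $\LL\ge1$.

\begin{lemma}\label{lem:mix}
For all $x\in\R^d$,
\begin{equation}\label{eq:drift}
\int|x'|^2Q(x,\dd x')\le\Big(1-\frac\gamma{2\sigma^2}\Big)|x|^2+5\gamma D-\frac r2\rho_+(x)-\frac14\rho_+(x)^2 .
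\end{equation}
The kernel $Q$ has an invariant law $\pi_\gamma$, and for every initial law $\mu$,
\begin{equation}\label{eq:mix}
W_2^2(\mu Q^n,\pi_\gamma)\le C\Big(\sigma^2D+\int|x|^2\dd\mu\Big)\e^{-cn\gamma/\sigma^2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:radial}, the left side of \eqref{eq:drift} is at most
\[
(1-\gamma m)|x|^2+2\gamma D+(2\gamma\Delta_0/r-r)\rho_+-\rho_+^2/2+2\gamma^2|\nabla f|^2 .
\]
We have $2\gamma\Delta_0/r\le r/2$, and $2\gamma^2|\nabla f|^2\le\gamma+\gamma|x|^2/(2\sigma^2)$ by \eqref{eq:basic}. For both possible values of $\sigma$, $\gamma|x|^2/\sigma^2\le\gamma m|x|^2+2\gamma+\rho_+^2/4$. This proves \eqref{eq:drift}. Since $Q$ is Feller, it has an invariant law with second moment at most $10\sigma^2D$.

The map $I-\gamma\nabla U^\lambda$ is $(1-\gamma m)$-Lipschitz, which proves \eqref{eq:mix} if $\sigma=m^{-1/2}$. If $\sigma=R$, we use the arguments of \cite{AT,HM}. From \eqref{eq:drift} and $\rho_+^2\ge|x|^2/2-R^2$, the second moment of $Q^n(x,\cdot)$ is at most $(7/8)^n|x|^2+4R^2$. Two chains started at $x$ and $y$ can be made to meet at time $n$ by adding to one of them adapted shifts of length at most $|x-y|/n$. The cost in relative entropy is at most $|x-y|^2/(4n\gamma)$. By Pinsker's inequality, $Q^n(x,\cdot)$ and $Q^n(y,\cdot)$ have a coupling whose components differ with probability at most $|x-y|/\sqrt{8n\gamma}$.

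For $n=\lceil512R^2/\gamma\rceil$, this coupling at least halves, in expectation, the quantity $\one_{x\ne y}(32R^2+|x|^2+|y|^2)$, which dominates $|x-y|^2/2$. Iterating, and using nonexpansiveness for the remaining steps, gives \eqref{eq:mix}.
\end{proof}

\paragraph{The boundary layer on a half-line.}
Let $\phi_t$ be the density of $\mathcal N(0,2t)$ on $\R$. Given a function $g$, define
\[
g_0(s)=g(s)\one_{s\le0}+2g(2s)\one_{s>0},\qquad g_t=\phi_t*g_0,\qquad F(s)=\one_{s>0}\int_s^{2s}g .
\]
Then $g_0$ is the image of the density $g$ under $s\mapsto s-s_+/2$, and $F'=g_0-g$.

\begin{lemma}\label{lem:profile}
There is a positive function $g$ with $g_1=g$ such that, for $0<t\le1$,
\[
|g_0(s)-\one_{s\le0}|+|g_t(s)-\one_{s\le0}|\le C\e^{-|s|},\qquad|g_t'(s)|\le Ct^{-1/2}\e^{-|s|}.
\]
\end{lemma}

\begin{proof}
Consider \eqref{eq:myula} for the interval $[-N,0]$, with $f=0$, $\gamma=1$ and $\lambda=2$. Its deterministic part has modulus at most $(|s|+N)/2$. It therefore has an invariant law with all exponential moments, which can be taken symmetric about $-N/2$. Let $g^N$ be the multiple of its density for which $\int_0^\infty sg^N(s)\dd s=2$. The associated function $F^N$ has integral $1$.

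Let $k_0$ be the image of $g^N$ under the deterministic part, and put $k_t=\phi_t*k_0$ and $\Gamma=\int_0^1k_t\dd t$. Then $k_1=g^N$, and $\Gamma''=g^N-k_0=-(F^N)'$ on $(-N,\infty)$. Thus $\Gamma(s)=\int_s^\infty F^N\le1$ there, and $\Gamma\le1$ everywhere by symmetry. For $t\le1/2$ we have $g^N=\phi_{1-t}*k_t\le\sqrt2\,\phi_1*k_t$. Integrating in $t$ gives $g^N\le3$, hence $k_0\le6$. Next, $I=\int\e^{4s}g^N$ satisfies
\[
I=\e^{16}\int\e^{4s}k_0\le C+\e^{16}\int_9^\infty\e^{2s}g^N\le C+\e^{-2}I,
\]
so $I\le C$. The functions $g^N=\phi_1*k_0$ are uniformly Lipschitz. A subsequence therefore converges locally uniformly to a bounded $g$ with $g=\phi_1*g_0$, $\int F=1$ and $F(s)\le C\e^{-4s}$. In particular $g>0$ and $g(+\infty)=0$.

The bounded function $g'$ solves $g'-\phi_1*g'=\phi_1''*F$. So does the function $q$ with Fourier transform $\hat q(\xi)=-\xi^2\hat F(\xi)/(\e^{\xi^2}-1)$. The nonzero roots of the denominator have $|\mathrm{Im}\,\xi|\ge\sqrt\pi$, so a shift of contour gives $|q(s)|\le C\e^{-|s|}$. The difference $g'-q$ is bounded and fixed by convolution with every $\phi_n$, hence constant. The constant is zero because $g$ is bounded. Since $\int q=-1$, we get $|g(s)-\one_{s\le0}|\le C\e^{-|s|}$. The same bound follows for $g_0$, and the remaining bounds follow by convolution with $\phi_t$ and $\phi_t'$.
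\end{proof}

\paragraph{The comparison measures.}
Put $G_t=\int_0^tg_u'\dd u$. Then $|G_t(s)|\le C_0\e^{-|s|}$ for a universal $C_0$, and $G_1=-F$. Let $\kappa$ be the signed Radon measure $\dv(\e^{-f}\nabla\rho)$. For Lipschitz, piecewise $C^1$ functions $H$,
\begin{equation}\label{eq:product}
\dv\big(H(\rho)\e^{-f}\nabla\rho\big)=H'(\rho)\,\omega+H(\rho)\,\kappa .
\end{equation}
Convexity gives $\Delta\rho\ge0$, hence $\kappa\ge-|\nabla f|\omega$ and
\begin{equation}\label{eq:abs}
|\kappa|\le\kappa+2|\nabla f|\,\omega .
\end{equation}
The right side is nonnegative, so a cutoff and monotone convergence justify the integrations by parts below. The following estimate is the geometric input of the proof.

\begin{lemma}\label{lem:curv}
$\int\e^{-|\rho|/(4\delta)}\dd|\kappa|\le C\delta\Lambda^2$.
\end{lemma}

\begin{proof}
Let $\ell=4\delta$. By \eqref{eq:product} and Fubini's theorem,
\[
\int\e^{-|\rho|/\ell}\dd\kappa=\frac1\ell\int\mathrm{sign}(\rho)\,\e^{-|\rho|/\ell}\dd\omega=\frac1{\ell^2}\int_0^\infty\e^{-s/\ell}\{V(s)+V(-s)-2\}\dd s .
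\]
Log-concavity gives $V(-s)\le1/V(s)$. By \eqref{eq:V}, the term in braces is at most $2\cosh(Ds/r)-2$, so the last expression is at most $C\ell D^2/r^2$. Applying \eqref{eq:trace} to the majorant of $|\nabla f|$ in \eqref{eq:basic} gives $\int|\nabla f|\e^{-|\rho|/\ell}\dd\omega\le C\ell\Lambda D/r$. Conclude with \eqref{eq:abs}.
\end{proof}

For $t\in[0,1]$, define the nonnegative measures
\[
a_t=\frac{g_t(\rho/\delta)}M\,\omega,\qquad b_t=\frac\delta M\Big\{G_t(\rho/\delta)\,\kappa+C_0\e^{-|\rho|/\delta}|\kappa|\Big\},\qquad\nu_t=a_t+b_t .
\]
By \eqref{eq:product} and $\partial_tg_t=g_t''$, in the sense of distributions,
\begin{equation}\label{eq:FP}
\partial_t\nu_t=\gamma\dv(\nabla a_t+a_t\nabla f).
\end{equation}
In words, $a_t$ diffuses, while $b_t$ is at rest and exchanges mass with $a_t$. The total mass is constant, and we choose $M$ so that it equals one. By \eqref{eq:trace} with $\varphi=1$ and Lemma~\ref{lem:curv}, both $M$ and the mass of $Ma_t$ are $1+O(\eta)$. Moreover,
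\begin{equation}\label{eq:moments}
\int(1+\rho^2/\gamma)\,\dd b_t\le C\eta^2,\qquad\int|x|^2\dd\nu_t\le C\sigma^2D .
\end{equation}
The first bound follows from Lemma~\ref{lem:curv}. For the second, we have $a_t\le C\omega_\delta$. By \eqref{eq:product} and \eqref{eq:abs}, $\int|x|^2\dd b_t\le C\int(\delta|x|+|x|^2+\delta|x|^2|\nabla f|)\dd\omega_\delta$. Lemma~\ref{lem:trace} and \eqref{eq:basic} then apply.

Since $b_t$ may be singular, we mollify at the scale $h=\gamma\eta/\sigma$, which satisfies $h\le\delta$ and $h\Lambda\le\eta^2$. Let $j$ be a smooth, radially nonincreasing probability density, supported in $\B(0,h)$ and constant on $\B(0,h/2)$. Then $\int|\nabla j|\le2d/h$, and $j$ has finite Fisher information. A tilde denotes convolution with $j$.

For $|x-y|\le h$ we have $\e^{-f(y)}\le\e^{-f(x)+h|\nabla f(x)|}$. Using \eqref{eq:abs} and moving the divergence in $\kappa$ onto $j$, we get
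\[
\tilde b_t\,\e^f\le C\delta\,(d/h+|\nabla f|+L_fh)\,\e^{h|\nabla f|}\le C(\delta d/h)\,\e^{2h|\nabla f|}.
\]
By \eqref{eq:basic}, $\delta d/(h\eta^2)\le(\sigma/\delta)^4$. Together with \eqref{eq:moments}, this yields
\begin{equation}\label{eq:entropy}
\int\tilde b_t\log_+\big(\tilde b_t\,\e^f/\eta^2\big)\le C\eta^2\LL+Ch\Lambda\le C\eta^2\LL .
\end{equation}

\begin{lemma}\label{lem:close}
$W_2(\nu_1,\pi)\le C\sigma\eta\sqrt\LL$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:layer}, the normalisation of $a_1$ is within $C\sigma\eta$ of $\pi$. Let $p\le C\eta^2$ be the mass of $b_1$. By convexity of $W_2^2$, it suffices to show that $pW_2^2(b_1/p,\pi)\le C\sigma^2\eta^2\LL$. If $\sigma=R$, this follows from \eqref{eq:moments} and $|x|\le R+\rho_+$.

Otherwise $\mu_{\delta_*}$ is $\sigma^{-2}$-strongly log-concave, and so satisfies Talagrand's inequality $W_2^2(\cdot,\mu_{\delta_*})\le2\sigma^2\mathrm{KL}(\cdot\,|\,\mu_{\delta_*})$. By \eqref{eq:moments} and \eqref{eq:entropy},
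\[
p\,\mathrm{KL}(\tilde b_1/p\,|\,\mu_{\delta_*})\le C\eta^2\LL+p\log(2\eta^2/p)+\delta_*^{-1}\int\rho_+\tilde b_1\le C\eta^2\LL .
\]
Finally, mollification moves mass by at most $h\le\sigma$, and $W_2(\mu_{\delta_*},\pi)\le C\sigma$ by Lemma~\ref{lem:layer}.
\end{proof}

\paragraph{One iteration.}
We split \eqref{eq:myula} into the map $T$ and a diffusive part. During the first, the comparison measure goes from $\nu_1$ to $\nu_0$. During the second, it returns to $\nu_1$ along $(\nu_t)$.

\begin{lemma}\label{lem:kick}
For every law $\mu$, $W_2^2(T_\#\mu,\nu_0)\le W_2^2(\mu,\nu_1)+C\gamma\eta^2$.
\end{lemma}

\begin{proof}
Let $y\in\partial\K$ have outer unit normal $n$. We first claim that, for $x\in\R^d$ and $0\le s'\le s$,
\begin{equation}\label{eq:pointwise}
|Tx-y-s'n|^2-|x-y-sn|^2\le s|s'-s/2|\le2\,|s'^2-(s/2)^2| .
\end{equation}
Write $u=\rho_+(x)$. Convexity of $\rho$ gives $|Tx-z|^2\le|x-z|^2-3u^2/4+u\rho_+(z)$ for all $z$. Also $|x-y|^2\le|x-y-sn|^2+2su-s^2$. Maximising over $u$, we see that the left side of \eqref{eq:pointwise} is at most $s^2/3$ at $s'=s$ and at $s'=0$. It is nonpositive at $s'=s/2$, because $T$ is nonexpansive. Convexity in $s'$ proves the claim.

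The measures $\nu_0$ and $\nu_1$ agree on $\K$. Outside $\K$, in the coordinates $y+sn$, we can write $\omega=w_y(s)\,\dd s\,\dd\mathcal H^{d-1}(y)$, and then $\kappa=w_y'(s)\,\dd s\,\dd\mathcal H^{d-1}(y)$. Fix a ray and drop the index $y$. Let $\alpha_0,\alpha_1$ be the measures on $(0,\infty)$ induced by $M\nu_0,M\nu_1$. Since $g-g_0=-F'$ and $G_1=-F$,
\begin{equation}\label{eq:flux}
\alpha_1((s,\infty))-\alpha_0((s,\infty))=\delta F(s/\delta)\,w(s)\ge0 .
\end{equation}
As $F(0)=0$, the two masses are equal. The increasing map $s\mapsto s'$ sending $\alpha_1$ to $\alpha_0$ satisfies $0\le s'\le s$. These maps, with the identity on $\K$, send $\nu_1$ to $\nu_0$.

Since $s'$ and $s/2$ both increase with $s$,
\[
\int|s'^2-(s/2)^2|\,\dd\alpha_1=\int_0^\infty2u\,\big|\alpha_0((u,\infty))-\alpha_1((2u,\infty))\big|\,\dd u .
\]
By \eqref{eq:flux}, the difference on the right equals $\alpha_1((u,2u])-w(u)\int_u^{2u}g(s/\delta)\dd s$. Its modulus is at most
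\[
\int_u^{2u}\big\{g(s/\delta)|w(s)-w(u)|+C\delta\e^{-s/\delta}|w'(s)|\big\}\dd s\le C(u+\delta)\e^{-u/\delta}\int_u^{2u}|w'| .
\]
Hence $\int|s'^2-(s/2)^2|\dd\alpha_1\le C\delta^3\int_0^\infty\e^{-s/(4\delta)}|w'(s)|\dd s$. By Lemma~\ref{lem:curv}, the integral of this quantity over $y$ is at most $C\delta^4\Lambda^2=C\gamma\eta^2$. Now apply $T$ and the above transport to the two components of an optimal coupling of $\mu$ and $\nu_1$. Use \eqref{eq:pointwise} when the second component is outside $\K$, and nonexpansiveness of $T$ otherwise.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $X$ be square integrable and $B$ an independent Brownian motion. Let $\mu_t$ be the law of $Y_t=TX-t\gamma\nabla f(X)+\sqrt{2\gamma}B_t$, and put $w(t)=W_2(\mu_t,\tilde\nu_t)$. Then $w$ is absolutely continuous on $[0,1]$ and, for almost every $t$,
\[
\frac1{2\gamma}\frac{\dd}{\dd t}w(t)^2\le C\eta^2\LL+\delta_*^{-1}\E\rho_+(Y_t)+L_f\big(\|Y_t-X\|_{L^2}+h\big)w(t).
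\]
\end{lemma}

\begin{proof}
We drop the index $t$. The densities $\mu$ and $\tilde\nu$ are smooth and positive for $t>0$. By It\^o's formula and \eqref{eq:FP},
\[
\partial_t\mu=\gamma\dv\{\nabla\mu+\mu(\nabla f+\xi)\},\qquad\partial_t\tilde\nu=\gamma\dv\{\nabla\tilde a+\tilde a(\nabla f+\xi')\}.
\]
Here $\xi(x)=\E[\nabla f(X)-\nabla f(Y_t)\,|\,Y_t=x]$, and $|\xi'|\le L_fh$. The Fisher information of $\mu$ is at most $d/(2\gamma t)$, and $\int|\nabla\tilde a|^2/\tilde a$ is at most the Fisher information of $j$. Both curves are therefore absolutely continuous in $W_2$.

Let $S$ be the Brenier map from $\tilde\nu$ to $\mu$. The formula for the derivative of $W_2^2$ along two continuity equations \cite[Theorem 23.9]{Vil} reads
\[
\frac1{2\gamma}\frac{\dd}{\dd t}w^2=\int\ps{S^{-1}x-x}{\nabla\mu+\mu(\nabla f+\xi)}\dd x+\int\ps{Sy-y}{\nabla\tilde a+\tilde a(\nabla f+\xi')}\dd y .
\]
By Cauchy--Schwarz, the terms in $\xi$ and $\xi'$ give the last term of the statement. Since $\tilde\nu=\tilde a+\tilde b$ and $f$ is convex, the terms in $\nabla f$ sum to at most $\int\tilde b\,(f-f\circ S)$.

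Let $J$ be the almost everywhere derivative of $S$. It is positive definite, the derivative of $S^{-1}$ at $Sy$ is $J(y)^{-1}$, and $\tilde\nu=(\mu\circ S)\det J$ almost everywhere \cite{McC}. The distributional Laplacian of a convex function dominates its absolutely continuous part. Integration by parts, with a cutoff, therefore bounds the two remaining terms by
\[
\int\tilde\nu\tr(I-J^{-1})+\int\tilde a\tr(I-J)\le\int\tilde b\tr(I-J^{-1})\le\int\tilde b\log\det J,
\]
where we used $J+J^{-1}\succeq2I$. With $\Psi=f+\rho_+/\delta_*$, we have on $\{\tilde b>0\}$
\[
\log\det J+f-f\circ S=\log\frac{\eta^2\e^{-\Psi\circ S}\det J}{\tilde b}+\log\frac{\tilde b\,\e^f}{\eta^2}+\frac{\rho_+\circ S}{\delta_*}.
\]
Integrate against $\tilde b$. Since $\log u\le u$, the first term contributes at most $\eta^2\int\e^{-\Psi}\le2\eta^2$. The second is bounded by \eqref{eq:entropy}. Since $\tilde b\le\tilde\nu$, the third contributes at most $\delta_*^{-1}\E\rho_+(Y_t)$.
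\end{proof}

\paragraph{Conclusion.}
Start the chain from $\nu_1$ and run it for $N=\lceil C_1\sigma^2\LL/\gamma\rceil$ steps, where $C_1\ge1$ is a large universal constant. By \eqref{eq:drift}, \eqref{eq:moments} and \eqref{eq:basic},
\[
\sup_k\E|\nabla f(X_k)|^2\le C\Lambda^2,\qquad\sum_{k=0}^N\E\big[r\rho_+(X_k)+\rho_+(X_k)^2\big]\le CN\gamma D .
\]
Let $Y_{k,t}$ be the interpolation of Lemma~\ref{lem:flow} with $X=X_k$ and $Y_{k,1}=X_{k+1}$. Conditional Jensen's inequality gives $\E\rho_+(Y_{k,t})\le\E\rho_+(X_{k+1})+\gamma\E|\nabla f(X_k)|$. Consequently,
\begin{align*}
\sum_{k<N}\sup_t\delta_*^{-1}\E\rho_+(Y_{k,t})&\le CN\eta^2,\\
\sum_{k<N}\sup_tL_f\big(\|Y_{k,t}-X_k\|_{L^2}+h\big)&\le CNL_f\sqrt{\gamma D}\le CN\eta/\sigma .
\end{align*}

We follow the $W_2$ distance to the comparison measure, which starts at zero. In each iteration we apply Lemma~\ref{lem:kick}, replace $\nu_0$ by $\tilde\nu_0$, apply Lemma~\ref{lem:flow}, and replace $\tilde\nu_1$ by $\nu_1$. Let $w_*<\infty$ be the supremum of the distance over all these stages. Each replacement changes the distance by at most $h$, and so its square by at most $2hw_*$. Summing the increments and recalling that $h=\gamma\eta/\sigma$, we get
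\[
w_*^2\le CN\gamma\eta^2\LL+Cw_*N\gamma\eta/\sigma .
\]
Thus $W_2(\nu_1Q^N,\nu_1)\le w_*\le C\sigma\eta\LL$. Since $\sqrt D/\eta\le\sigma/\delta$, inequality \eqref{eq:mix} gives $W_2(\nu_1Q^N,\pi_\gamma)\le C\sigma\eta$ when $C_1$ is large. With Lemma~\ref{lem:close}, we obtain $W_2(\pi_\gamma,\pi)\le C\sigma\eta\LL$. Applying \eqref{eq:mix} to the Dirac mass at $x$ finishes the proof.

\subsection{Proof of Proposition~\ref{prop:low}}\label{pf:low}

After a translation and a scaling, we may assume that $\K=\K_1\subset\B(0,2)$ and $f=m|x|^2/2$ with $m\le1$. Then $\eta=\min(1,\sqrt\gamma/w)$, where $w=\beta/d$. Write
\[
v=x-Px,\qquad\theta=\frac\gamma{\lambda(1-\gamma m)}\in(0,1],\qquad Tx=x-\theta v,
\]
so that $X_1=(1-\gamma m)TX_0+\sqrt{2\gamma}Z_1$. We have $|Tx|\le|x|$ and $|Tx|^2\le(1-\theta)|x|^2+4\theta$, and the transition density is positive and continuous. The chain therefore converges from every point to a unique invariant law $\mu$, whose second moment is at most $4+2\lambda d$.

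From now on the chain is stationary, and expectations of functions of $x$ are taken under $\mu$. We may assume that $W_1(\mu,\pi)$ is below a small universal constant, since otherwise there is nothing to prove.

\paragraph{Step 1: the parameters are small.}
We have $\E|x|\le3$ and $\E|v|\le1$. Since $\E|X_1|\ge\sqrt{2\gamma}\,\E|Z_1|\ge\sqrt{\gamma d}$, we get $\gamma\le9/d$. Sum \eqref{eq:myula} over $N=\lceil\min(\lambda,1)/\gamma\rceil$ steps, isolate the noise, and take expected norms. This gives $\sqrt{N\gamma d}\le6+N\gamma(3+1/\lambda)\le14$. Hence, for $d\ge d_0$,
\begin{equation}\label{eq:small}
\gamma\le\lambda\le C/d,\qquad\gamma/\lambda\le\theta\le2\gamma/\lambda,\qquad\E|x|^2\le C .
\end{equation}

\paragraph{Step 2: properties of the projection.}
Let $p=Px$, so that $\ps v{p'-p}\le0$ for all $p'\in\K$. A point remains in $\K$ if its first coordinate is increased up to $1$, if its second coordinate is set to zero, or if $(p_1,p_2)$ is replaced by $(tp_1,t^\alpha p_2)$ with $0\le t\le1$. Therefore
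\[
v_1\le0\ \text{ unless }p_1=1,\qquad p_2v_2\ge0,\qquad p_1v_1+\alpha p_2v_2\ge(v_1)_+ .
\]
With $q(x)=x_1^2+\alpha x_2^2$, it follows that
\begin{equation}\label{eq:q}
q(x)-q(Tx)\ge2\theta(v_1)_++\theta\alpha v_2^2,\qquad x_2^2-(Tx)_2^2\ge\theta v_2^2 .
\end{equation}
By stationarity, the expectations of the left sides are at most $4\gamma$ and $2\gamma$, and $\E v_1=-\lambda m\E x_1$. Thus
\begin{equation}\label{eq:v}
\E|v_1|\le C\lambda,\qquad\E v_2^2\le2\lambda .
\end{equation}

Let $x^0$ be $x$ with its second coordinate set to zero, and let $p^0=Px^0$. Write $\Theta(p)=\beta p_1^\alpha(p_3+1/d)^{1-\alpha}$. Define the local half-width and the overshoot by
\[
b=\Theta(p^0)\le2\beta,\qquad s=(|x_2|-b)_+ .
\]
Note that $b$ does not depend on $x_2$. For $|t|\le b$ we have $P(x^0+te_2)=p^0+te_2$. Since $P$ and $I-P$ are nonexpansive, $|v_2|\le s$, and $p$ lies within distance $s$ of such a point $p^0+te_2$.

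Let $\A=\{1/8\le x_1\le1/2\}$. On $\A$, both $p_1$ and $p_1^0$ are at least $1/8$. On $\K\cap\{p_1\ge1/8\}$, the function $\Theta$ has Lipschitz constant at most $20\beta\le1/2$, because $d^\alpha=\e$. Hence $|p_2|\le b+s/2$, and
\begin{equation}\label{eq:s}
s/2\le|v_2|\le s\ \text{ on }\A,\qquad\E[s^2\one_\A]\le8\lambda .
\end{equation}

\paragraph{Step 3: the chain lives in the thin part.}
We show that
\begin{equation}\label{eq:thin}
\E\sqrt{b/w}\le C .
\end{equation}
Let $\xi(x)=(x_2,x_3,1-|y|)$, and let $\Pi$ be the projection of $\R^3$ onto the cone $\{\xi:0\le\xi_2\le\xi_3\}$, which contains $\xi(\K)$. The function $\Phi=|\Pi(\cdot)|^2/2$ is convex with gradient $\Pi$. Put $\zeta(x)=(\Pi\xi(x))_3\ge0$.

By rotational symmetry, the last blocks of $x$ and $p$ are nonnegative multiples of one unit vector $\hat y$. Testing the projection inequality with $(p_1,0,0,\hat y)\in\K$ gives
\[
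|\xi(p)|^2\le\ps{\xi(x)}{\xi(p)}\le\ps{\Pi\xi(x)}{\xi(p)} .
\]
Thus $|\xi(p)|\le|\Pi\xi(x)|$. Applied to $x^0$, this gives $p_3^0\le\sqrt2\,\zeta(x)$, hence $b\le\e w(1+\sqrt2\,d\zeta)$. Since $\xi(Tx)=(1-\theta)\xi(x)+\theta\xi(p)$, it also gives $\Phi(\xi(Tx))\le\Phi(\xi(x))$.

Let $\xi'=\xi(X_1)$ and $\bar\xi=\E[\xi'|X_0]$. Stationarity and convexity of $\Phi$ yield $\E\ps{\Pi\xi'}{\xi'-\xi(TX_0)}\ge0$. By the Gaussian Poincar\'e inequality,
\[
\E\ps{\Pi\xi'}{\xi'-\bar\xi}=\E\ps{\Pi\xi'-\Pi\bar\xi}{\xi'-\bar\xi}\le6\gamma .
\]
Furthermore $\bar\xi-\xi(TX_0)=(0,0,-\tau)+O(\gamma|X_0|)$. Here $\tau=\E_Z|\bar y+\sqrt{2\gamma}Z|-|\bar y|$, where $\bar y$ is the last block of $(1-\gamma m)TX_0$ and $Z$ is standard Gaussian in $\R^{d-3}$. The Poincar\'e inequality and \eqref{eq:small} give
\[
\tau\ge\sqrt{|\bar y|^2+2\gamma(d-4)}-|\bar y|\ge c\gamma d/(1+|X_0|).
\]
Combining these facts with \eqref{eq:small}, we obtain $\E[d\zeta(X_1)/(1+|X_0|)]\le C$. By Cauchy--Schwarz, $\E\sqrt{d\zeta}\le C$, which proves \eqref{eq:thin}.

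\paragraph{Step 4: the mean overshoot.}
Let $\bar w=\max(w,\sqrt\lambda)\le C/\sqrt d$. We show that
\begin{equation}\label{eq:mean}
E_1:=\E[s\one_\A]\ge c\lambda/\bar w .
\end{equation}
Fix a smooth $\chi$ with $\one_{[1/4,3/8]}\le\chi\le\one_{[1/8,1/2]}$. Under $\pi$, the density of $x_1$ is within constant factors of $x_1^\alpha$ on $[0,1]$. Since $W_1(\mu,\pi)$ is small, $\E\chi(x_1)\ge c$.

Let $\ell=A\bar w$, for a constant $A\ge1$ chosen below. By \eqref{eq:s}, \eqref{eq:thin} and $|x_2|\le b+s$, we have $\mu(\A\cap\{|x_2|>\ell\})\le CA^{-1/2}$. Consider $\psi(x)=-\ell\chi(x_1)\cos(x_2/\ell)$, a function of two coordinates. For $\ell\le1$, it is $C$-Lipschitz, its Laplacian is $C\ell^{-2}$-Lipschitz, and $\Delta\psi=\ell^{-1}\chi(x_1)\cos(x_2/\ell)+O(\ell)$. Using the heat equation for the Gaussian increment, we get
\begin{align*}
\E\psi(X_1)-\E\psi(TX_0)&\ge\gamma\E\Delta\psi(X_1)-C\gamma-C\gamma^{3/2}\ell^{-2}\\
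&\ge(\gamma/\ell)\big(c-CA^{-1/2}-C\ell\big).
\end{align*}
On the other hand, by \eqref{eq:small} and \eqref{eq:v},
\[
\E\psi(X_0)-\E\psi(TX_0)\le\theta E_1+C\theta\ell\,\E|v_1|\le2\gamma E_1/\lambda+C\gamma\ell .
\]
The two left sides are equal. Choosing $A$ large, and then $d_0$ large, proves \eqref{eq:mean}.

\paragraph{Step 5: the mean square overshoot.}
We show that
\begin{equation}\label{eq:square}
E_2:=\E[s^2\one_\A\one_{s\le1/4}]\ge c\lambda\eta/\sqrt{\log(2/\eta)} .
\end{equation}
By \eqref{eq:s} and \eqref{eq:mean}, $\E[s\one_\A\one_{s>1/4}]\le32\lambda\le E_1/4$ for $d\ge d_0$. Consequently $E_2\ge hE_1/4$ for every $h$ such that $\E[s\one_\A\one_{s\le h}]\le E_1/2$. If $\sqrt\lambda\ge w$, the choice $h=E_1/2$ gives $E_2\ge c\lambda$, which is enough.

Suppose that $\sqrt\lambda<w$. Then $\eta=\sqrt\gamma/w$ and $E_1\ge c\lambda/w\ge c\eta\sqrt\gamma$. For a standard real Gaussian $Z$, $t\in\R$ and $B\ge1$,
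\[
\E\big[(Z-t)\one_{0<Z-t\le1/(4B)}\big]\le\tfrac14\E(Z-t)_++\e^{-B^2/2}.
\]
This is immediate for $t\ge B$. For $t<B$, write $\E(Z-t)_+=16\int_0^\infty u\,\mathsf n(t+4u)\dd u$, with $\mathsf n$ the Gaussian density, and note that $\mathsf n(t+4u)\ge\mathsf n(t+u)/4$ for $0\le u\le1/(4B)$.

Condition on $X_0$ and on all coordinates of $X_1$ except the second. This fixes $b(X_1)$ and $\one_\A(X_1)$. Then $s(X_1)$ is a sum of two terms of the form $\sqrt{2\gamma}(\pm Z-t)_+$ with disjoint supports. For $h=\sqrt{2\gamma}/(4B)$ we obtain
\[
\E[s\one_\A\one_{s\le h}]\le E_1/4+2\sqrt{2\gamma}\,\e^{-B^2/2}.
\]
The right side is at most $E_1/2$ for $B=C\sqrt{\log(2/\eta)}$. This proves \eqref{eq:square}.

\paragraph{Step 6: a biased Lipschitz observable.}
Fix a smooth concave function $G$ on $[0,\infty)$ with $G'=1$ on $[0,3/4]$ and $G'=0$ on $[1,\infty)$. Let
\[
u=G(q),\qquad\varphi=\Delta u-m\ps x{\nabla u} .
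\]
Both functions depend only on $(x_1,x_2)$, and their derivatives of orders one to four are bounded by $C$.

The field $\nabla u=2G'(q)(x_1,\alpha x_2,0,0)$ vanishes on the face $x_1=1$. It is tangent to the faces $|x_2|=\Theta(x)$, $x_3=0$ and $x_3+|y|=1$. The divergence theorem therefore gives $\pi(\varphi)=0$.

Let $Y=(1-\gamma m)TX_0$. Taylor's formula and \eqref{eq:small} give
\[
\E u(X_1)-\E u(TX_0)=\gamma\E\varphi(Y)+O(\gamma^2)=\gamma\mu(\varphi)+O(\gamma^2).
\]
On $\A\cap\{s\le1/4\}$ we have $q\le3/4$. By concavity of $G$, \eqref{eq:q} and \eqref{eq:s},
\[
\E u(X_0)-\E u(TX_0)\ge\theta\alpha\,\E[G'(q)v_2^2]\ge\frac{\gamma\alpha}{4\lambda}E_2 .
\]
Stationarity and \eqref{eq:square} now yield
\[
CW_1(\mu,\pi)\ge\mu(\varphi)-\pi(\varphi)\ge\frac{c\,\eta}{\log(d)\sqrt{\log(2/\eta)}}-C\gamma .
\]
Finally $\gamma\le C\eta^2/d$, by \eqref{eq:small} if $\eta=1$ and by $\gamma=\eta^2w^2$ otherwise. For $d\ge d_0$, the term $C\gamma$ is thus at most half of the preceding one. Undoing the scaling completes the proof.

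\end{document}
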